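\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{A rotating SOR method and the optimal convergence factor per real solve for a class of complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized SOR (GSOR) method treats a complex symmetric linear system by repeated real solves with one symmetric positive definite matrix. We determine how fast a method of this kind can be. The coefficient matrix is $A=\sum_j z_jP_j$, where the $P_j$ are real symmetric positive semidefinite and the $z_j$ are known complex numbers whose convex hull omits $0$. The solves are with the fixed positive definite matrix $B=\sum_jP_j$. Let $\kappa$ be the largest positive real quotient of a weighted harmonic mean of the $z_j$ by a weighted arithmetic mean. We construct an iteration with convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per two real solves. We then prove that, in the worst case over all such systems of all orders, no method has a smaller factor, even an adaptive or randomized one, when each step consists of one real solve and the products of the $P_j$ with its result. The class includes the setting of GSOR, discretizations with complex coefficients and a real reference operator, and inexact preconditioners described by three linear inequalities. For inexact preconditioners described by four inequalities we obtain bounds that do not match in general.
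\end{abstract}

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=b,\qquad A=W+iT,\qquad u,b\in\C^n,
\end{equation}
in which $W,T\in\R^{n\times n}$ are symmetric. Fast solvers are most readily available for real symmetric positive definite matrices, and many methods reduce (\ref{sys}) to a sequence of such solves. Among them are the real valued methods of Axelsson and Kucherov \cite{AK}, the MHSS and PMHSS iterations of Bai, Benzi and Chen \cite{MHSS,PMHSS}, and the two-step scale-splitting method \cite{TSCSP}. A comparison is given in \cite{ANA}, and recent contributions include \cite{ALM,MS,ZW}.

For positive definite $W$, Salkuyeh, Hezari and Edalatpour \cite{GSOR} proposed to relax the real and imaginary parts of $u$ in turn. Their method can be written as follows.

\medskip
\noindent\textbf{The GSOR iteration method.} \emph{Starting from $v\in\C^n$, repeat the two updates}
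\begin{equation}\label{gsor}
v\leftarrow v+\alpha W^{-1}\re(b-Av),\qquad v\leftarrow v+i\alpha W^{-1}\im(b-Av).
\end{equation}

\noindent With $\rho$ the spectral radius of $W^{-1}T$, they showed that the best parameter and the resulting factor per two real solves are
\begin{equation}\label{gsoropt}
\alpha^*=\frac{2}{1+\sqrt{1+\rho^2}},\qquad 1-\alpha^*=\frac{\sqrt{1+\rho^2}-1}{\sqrt{1+\rho^2}+1}.
\end{equation}
A preconditioned version appeared in \cite{PGSOR}. These results optimize parameters within one iteration, and they need exact solves with $W$ or with a combination of $W$ and $T$. They leave open what the best method is when a real solver for some matrix $B$ is given and each use of it is counted.

We answer this question for the class
\begin{equation}\label{class}
A=\sum_{j=1}^Jz_jP_j,\qquad B=\sum_{j=1}^JP_j\succ0,\qquad P_j=P_j^T\in\R^{n\times n},\quad P_j\succeq0 .
\end{equation}
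The $P_j$ need not commute. Throughout, the set $Z=\{z_1,\dots,z_J\}\subset\C$ is known, has at least two points, and satisfies $0\notin\conv Z$. Then $A$ is nonsingular, because $v^*Av/v^*Bv\in\conv Z$ for $v\ne0$. Three situations lead to (\ref{class}).
\begin{enumerate}
\item[(a)] If $B=W$ and the eigenvalues of $W^{-1}T$ lie in $[\sigma_1,\sigma_2]$ with $\sigma_1<\sigma_2$, take $z_j=1+i\sigma_j$, $P_1=(\sigma_2W-T)/(\sigma_2-\sigma_1)$ and $P_2=(T-\sigma_1W)/(\sigma_2-\sigma_1)$.
\item[(b)] Let $B$ be any real symmetric positive definite preconditioner such that the quotients $v^*Av/v^*Bv$ lie in a triangle with vertices $z_1,z_2,z_3$. Substituting $B,W,T$ for $1,\re z,\im z$ in the three barycentric coordinates gives $P_1,P_2,P_3$.
\item[(c)] In a finite element discretization with piecewise constant complex scalar coefficients, the $P_j$ are the contributions of the different materials to a real reference operator $B$.
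\end{enumerate}

The closest earlier method for (\ref{class}) is the scheme of Eyre and Milton \cite{EM,Milton}. It uses one complex solve, that is two real solves, in each iteration, and the standard bound for its factor is
\begin{equation}\label{em}
\gamma=\min_{z_0}\max_j\left|\frac{z_j-z_0}{z_j+z_0}\right| .
\end{equation}
Chen and Wei \cite{CW} combine overrelaxation with momentum, and for saddle point systems their iteration counts are of optimal order. For $J=2$ the preconditioned matrix is, up to a scalar, a shifted real matrix, so a real right-hand side can be treated by the real Lanczos process; see Freund \cite{Freund}. Lower bounds for linear systems go back to Nemirovsky \cite{Nem} and have recently been proved for randomized algorithms \cite{CEMMU,DEM,Shamir}. They do not address the cost of a complex system in real solves.

Put $Z^{-1}=\{1/z_1,\dots,1/z_J\}$, and define $\kappa=\kappa(Z)$ and $g_*$ by
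\begin{equation}\label{kappa}
\frac1\kappa=\min\bigl\{pq:\ p\in\conv Z,\ q\in\conv Z^{-1},\ pq\in(0,\infty)\bigr\},\qquad
g_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
Both hulls are compact and omit $0$, and $pq=1$ occurs. Hence the minimum exists and $\kappa\ge1$. Our main result, Theorem \ref{main}, states that $g_*$ is the optimal convergence factor per two steps, in the worst case over all systems (\ref{class}) of all orders. Here a step consists of one real solve with $B$ and the products of the $P_j$ with its result. All other computation is free, and methods may be adaptive and randomized. Methods that solve with further matrices built from the $P_j$ are outside this model.

The optimal method relaxes one real component of $u$ in each step, and the direction of that component in the complex plane turns by a fixed angle. GSOR is a special case in which the angle is $\pi/2$. We always have $g_*\le\gamma$, and the gain over the Eyre--Milton scheme can be a factor two in the number of solves.

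Some ingredients come from elsewhere. Keeping a separate vector for each term is a feature of the Eyre--Milton scheme. Recovering a solution from a real oscillation is the principle of time domain Helmholtz solvers such as \cite{AGR}. The two means in (\ref{kappa}), and the circular segment used below, are familiar from laminates and Wiener bounds in the theory of composites \cite{Milton}. The passage from linear span methods to randomized ones adapts the random rotation argument of \cite{Chewi,DEM,Shamir}.

Section 2 defines the method, proves its convergence and finds its optimal parameters. Section 3 contains the lower bound. Explicit cases are worked out in Section 4, and Section 5 concludes.

\section{The new method}

Let $\lambda\in\C$ with $\re\lambda>1$. It determines numbers $g\in(0,1)$, $\psi\in(0,\pi)$, $\omega$ and $w$ through
\begin{equation}\label{par}
\lambda=\frac{1+g}{1-g}+i\cot\psi,\qquad \omega=e^{i\psi},\qquad w=\sqrt g\,\omega .
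\end{equation}
Define
\[
D_\lambda=\{z\ne0:\ \re(\lambda z)\ge1,\ \re(\lambda/z)\ge1\}.
\]
We call a pair $(\lambda,c)$ with $\re\lambda>1$ and $c\in\C$ \emph{admissible} if $\zeta_j:=cz_j\in D_\lambda$ for all $j$. For such a pair, let the relaxation parameter $\alpha_j\in\C$ be any solution of
\begin{equation}\label{gain}
\frac{\re z}{1-g}\,\bar\alpha+\frac{z}{1-w^2}\,\alpha=1+z
\end{equation}
with $z=\zeta_j$. This is a real $2\times2$ linear system, and Lemma \ref{l2} shows that it is solvable.

\medskip
\noindent\textbf{The rotating SOR iteration method.} \emph{Choose an admissible pair and an initial guess $u^{(0)}$, and put $v_j^{(0)}=u^{(0)}$ for all $j$. For $k=1,2,\dots$ compute}
\begin{equation}\label{rsor}
\left\{
\begin{aligned}
Bx^{(k)}&=\re\Bigl[\bar\omega^k\Bigl(cb+\sum_j(1-\zeta_j)P_jv_j^{(k-1)}\Bigr)\Bigr],\\
v_j^{(k)}&=v_j^{(k-1)}+\alpha_j\omega^k\Bigl(x^{(k)}-\re\bigl(\bar\omega^kv_j^{(k-1)}\bigr)\Bigr),\qquad j=1,\dots,J.
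\end{aligned}\right.
\end{equation}
\emph{For $k\ge2$ the approximate solution is}
\begin{equation}\label{out}
u^{(k)}=\frac{i}{\sin\psi}\bigl(\omega^{k-1}x^{(k)}-\omega^kx^{(k-1)}\bigr).
\end{equation}

\medskip
A step needs one real solve with $B$ and one product of each $P_j$ with a real vector. It needs no inner products. In situations (a) and (b) the products can be collected into at most one real product with each of $W$ and $T$, and no product with $B$ is required.

The analysis rests on two scalar lemmas.

\begin{lemma}\label{l1}
The set $D_\lambda$ is a circular segment with corners $(1+w)/(1-w)$ and $(1-w)/(1+w)$. It is the convex hull of the arc
\begin{equation}\label{arc}
z(\theta)=\frac{1-w^2}{1-2w\cos\theta+w^2}=1+2\sum_{r\ge1}w^r\cos r\theta,\qquad 0\le\theta\le\pi .
\end{equation}
\end{lemma}

\begin{proof}
The set $D_\lambda$ is the intersection of the half-plane $\re(\lambda z)\ge1$ with the disc $|z-\lambda/2|\le|\lambda|/2$. By (\ref{par}),
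\[
\re\Bigl(\lambda\,\frac{1\pm w}{1\mp w}\Bigr)
=\frac{\re\bigl(\lambda(1-g\pm2i\sqrt g\sin\psi)\bigr)}{|1\mp w|^2}
=\frac{1+g\mp2\sqrt g\cos\psi}{|1\mp w|^2}=1 .
\]
The two points are distinct and reciprocal, so they are the intersection points of the bounding line and circle. The map $z\mapsto1/z$ preserves $D_\lambda$ and exchanges its chord and its arc. Finally, $1/z(\theta)$ is affine in $\cos\theta$ and runs from one corner to the other, so it traces the chord.
\end{proof}

For $z\in\C$ we introduce a real quadratic form in $y\in\C$,
\begin{equation}\label{Q}
Q_z(y)=\sum_{l\ge0}\re(w^ly)\,\re(w^lzy)
=\frac12\Bigl(\frac{\re z}{1-g}\,|y|^2+\re\frac{zy^2}{1-w^2}\Bigr).
\end{equation}
Separating the first term of the series gives
\begin{equation}\label{shift}
Q_z(y)=\re y\,\re(zy)+Q_z(wy).
\end{equation}

\begin{lemma}\label{l2}
Let $z\in D_\lambda$. Then, for all $y\in\C$,
\begin{equation}\label{pos}
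Q_z(y)\ge\tfrac14\bigl(\re((1+z)y)\bigr)^2,\qquad Q_z(wy)\ge\tfrac14\bigl(\re((1-z)y)\bigr)^2 .
\end{equation}
Equation (\ref{gain}) is solvable, and every solution $\alpha$ satisfies
\begin{equation}\label{step}
Q_z\bigl(y+\alpha(\delta-\re y)\bigr)\le Q_z(wy)+\delta\bigl(\delta-\re((1-z)y)\bigr),\qquad y\in\C,\ \delta\in\R .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{shift}) the two inequalities in (\ref{pos}) are equivalent. In the first, the left side minus the right side is a concave function of $z$. By Lemma \ref{l1} it therefore suffices to take $z=z(\theta)$. Put $\xi_l=\re(w^ly)$. The expansion (\ref{arc}) gives
$\re(w^lzy)=\xi_l+2\sum_{r\ge1}\xi_{l+r}\cos r\theta$. All series converge absolutely, and we obtain
\[
Q_z(y)=\Bigl|\sum_{l\ge0}\xi_le^{il\theta}\Bigr|^2,\qquad
\tfrac12\re((1+z)y)=\sum_{l\ge0}\xi_l\cos l\theta .
\]
This proves (\ref{pos}).

Let $Q_z(\cdot,\cdot)$ be the symmetric real bilinear form belonging to $Q_z$. By (\ref{Q}), equation (\ref{gain}) says that
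\[
2Q_z(\alpha,y)=\re((1+z)y)\qquad\text{for all }y\in\C .
\]
By (\ref{pos}) the functional on the right vanishes on the kernel of $Q_z$, so a solution exists. Taking $y=\alpha$ and using (\ref{pos}) again, we find $Q_z(\alpha)\ge Q_z(\alpha)^2$, hence $Q_z(\alpha)\le1$. For real $d$ it follows from (\ref{shift}) that
\[
Q_z(y+\alpha d)\le Q_z(y)+d\re((1+z)y)+d^2=Q_z(wy)+(\re y+d)(\re(zy)+d).
\]
The choice $d=\delta-\re y$ yields (\ref{step}).
\end{proof}

We can now prove convergence. We write $\|v\|_B=(v^*Bv)^{1/2}$.

\begin{theorem}\label{t1}
Let $A$ and $B$ be of the form (\ref{class}), and let $(\lambda,c)$ be admissible. Then the iterates (\ref{rsor})--(\ref{out}) satisfy, for $k\ge2$,
\[
\|u-u^{(k)}\|_B\le4|\lambda|^2g^{(k-1)/2}\,\|u-u^{(0)}\|_B,\qquad g=\frac{\re\lambda-1}{\re\lambda+1}.
\]
\end{theorem}

\begin{proof}
Extend $Q_z$ to vectors by summing over their entries, and put
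\[
\mathcal E_k=\sum_jQ_{\zeta_j}\bigl(P_j^{1/2}\bar\omega^k(v_j^{(k)}-u)\bigr).
\]
Fix $k\ge1$, and let $y_j=\bar\omega^k(v_j^{(k-1)}-u)$ and $\delta=\delta^{(k)}=x^{(k)}-\re(\bar\omega^ku)$. Since $cb+\sum_j(1-\zeta_j)P_ju=Bu$, the iteration reads
\begin{equation}\label{err}
B\delta=\sum_jP_j\re((1-\zeta_j)y_j),\qquad \bar\omega^k(v_j^{(k)}-u)=y_j+\alpha_j(\delta-\re y_j).
\end{equation}
Moreover $wy_j=\sqrt g\,\bar\omega^{k-1}(v_j^{(k-1)}-u)$, so that
\[
\sum_jQ_{\zeta_j}(wP_j^{1/2}y_j)=g\,\mathcal E_{k-1}.
\]
The matrices $P_j^{1/2}$ are real. We may thus apply (\ref{step}) to corresponding entries of $P_j^{1/2}y_j$ and $P_j^{1/2}\delta$. Summing, and using the first equation in (\ref{err}), we get
\[
\mathcal E_k\le g\,\mathcal E_{k-1}+\delta^T\Bigl(B\delta-\sum_jP_j\re((1-\zeta_j)y_j)\Bigr)=g\,\mathcal E_{k-1}.
\]
The same equation, the Cauchy--Schwarz inequality and (\ref{pos}) give
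\[
\|\delta\|_B^2\le\|\delta\|_B\Bigl(\sum_j\bigl\|P_j^{1/2}\re((1-\zeta_j)y_j)\bigr\|_2^2\Bigr)^{1/2}\le2\|\delta\|_B\,(g\,\mathcal E_{k-1})^{1/2}.
\]
Hence $\|\delta^{(k)}\|_B\le2g^{k/2}\mathcal E_0^{1/2}$. Each of the numbers $|\zeta_j|$, $1/(1-g)$ and $1/\sin\psi$ is at most $|\lambda|$. The series in (\ref{Q}) therefore shows that $\mathcal E_0\le|\lambda|^2\|u-u^{(0)}\|_B^2$.

Formula (\ref{out}) returns $u$ when each $x^{(l)}$ is replaced by $\re(\bar\omega^lu)$. Consequently
$\|u-u^{(k)}\|_B\le|\lambda|\bigl(\|\delta^{(k)}\|_B+\|\delta^{(k-1)}\|_B\bigr)$, and the assertion follows.
\end{proof}

The factor in Theorem \ref{t1} depends only on $\re\lambda$. The next theorem gives its least value.

\begin{theorem}\label{t2}
We have $\kappa>1$. Admissible pairs exist, and the minimum of $\re\lambda$ over them is attained and equals $\sqrt\kappa$. For a minimizing pair, $g=g_*$.
\end{theorem}

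\begin{proof}
If $pq>0$ and $\vartheta=\arg p$, then for every $\lambda\in\C$
\begin{equation}\label{prod}
\re(\lambda p)\re(\lambda q)=pq\,\bigl((\re\lambda)^2-|\lambda|^2\sin^2\vartheta\bigr).
\end{equation}
The number $\kappa$ does not change when $Z$ is replaced by $cZ$. For an admissible pair the left side of (\ref{prod}) is at least $1$ whenever $p\in\conv(cZ)$ and $q\in\conv(cZ)^{-1}$. Thus $(\re\lambda)^2\ge\kappa$.

For the converse put $a=\kappa^{-1/2}$. After multiplying $Z$ by a suitable $c$, we may assume that the minimum in (\ref{kappa}) is attained at $p=q=a$. We claim that $2a$ is the least real point of the polygon $\conv Z+\conv Z^{-1}$.

Suppose that $p\in\conv Z$ and $q\in\conv Z^{-1}$ have a real sum $p+q<2a$. For small $s>0$ there is $s'=s+O(s^2)$ such that
\[
\bigl(a+s(p-a)\bigr)\bigl(a+s'(q-a)\bigr)
\]
is real. Indeed, if $\im p=0$ we take $s'=s$. Otherwise we apply the implicit function theorem, using $\im q=-\im p\neq0$. The two factors lie in the two hulls, and their product is $a^2+sa(p+q-2a)+O(s^2)\in(0,a^2)$. This contradicts (\ref{kappa}) and proves the claim.

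By linear programming duality there is $\tau\in\R$ such that $\re((1+i\tau)(p+q))\ge2a$ for all $p\in\conv Z$ and $q\in\conv Z^{-1}$. Put $\lambda=(1+i\tau)/a$. Taking first $q=a$ and then $p=a$, we obtain
\[
\re(\lambda z_j)\ge1,\qquad \re(\lambda/z_j)\ge1,\qquad \re\lambda=\sqrt\kappa .
\]
If $\kappa=1$, then (\ref{prod}) with $p=z_j$ and $q=1/z_j$ shows that $z_j$ is real, and the two inequalities force $z_j=1$ for all $j$. This was excluded. Hence $\kappa>1$ and the pair is admissible.
\end{proof}

\begin{corollary}\label{c1}
The number $\gamma$ in (\ref{em}) satisfies $g_*\le\gamma$.
\end{corollary}

\begin{proof}
We have $\gamma<1$, since $0\notin\conv Z$. Scale $Z$ so that $z_0=1$ is a minimizer. The disc $|z-1|\le\gamma|z+1|$ is invariant under inversion, so it contains both hulls. Its distance from $0$ is $(1-\gamma)/(1+\gamma)$. Therefore $\sqrt\kappa\le(1+\gamma)/(1-\gamma)$.
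\end{proof}

\begin{corollary}\label{c2}
Let $Z$ lie in the open right half-plane and be symmetric about the real axis. Put $m_1=\min_j\re z_j$ and $m_2=\min_j\re(1/z_j)$. Then $\kappa=1/(m_1m_2)$, and $\lambda=\sqrt\kappa$, $c=\sqrt{m_2/m_1}$ is an optimal pair, with $\psi=\pi/2$.
\end{corollary}

\begin{proof}
By symmetry $m_1$ and $m_2$ belong to the two hulls, and they are the points of least modulus there. Admissibility of the pair is immediate.
\end{proof}

\begin{corollary}\label{c3}
Let $J=2$, let $r=\sqrt{z_2/z_1}$ have positive real and imaginary parts, and put $w=(r-1)/(r+1)$. Define $g$, $\omega$ and $\lambda$ by (\ref{par}), and let $c=1/(rz_1)$. Then $(\lambda,c)$ is optimal and $g_*=|w|^2$. One may take $\alpha_1=\alpha_2=(1-g)\lambda$, in which case $v_1^{(k)}=v_2^{(k)}=v^{(k)}$ and
\begin{equation}\label{oneline}
v^{(k)}=v^{(k-1)}+(1-g)\lambda\,\omega^kB^{-1}\re\bigl[\bar\omega^kc\,(b-Av^{(k-1)})\bigr].
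\end{equation}
\end{corollary}

\begin{proof}
The points $\zeta_1=1/r$ and $\zeta_2=r$ are the corners of $D_\lambda$, so the pair is admissible. Both hulls equal the chord, which crosses the real axis at $1/\re\lambda$. Hence $\kappa\ge(\re\lambda)^2$, and the pair is optimal. From (\ref{par}) we have $(1-g)\lambda=(1-w^2)(1+i\im\lambda)$. For $\alpha=(1-g)\lambda$ the left side of (\ref{gain}) is therefore $z+\re(\lambda z)$, which equals $1+z$ on the chord. Substitution in (\ref{rsor}) gives (\ref{oneline}).
\end{proof}

For two terms the Eyre--Milton scheme with its usual reference value $z_0=rz_1$ has factor $|w|$ per complex solve. Corollary \ref{c3} gives this factor per real solve. For $B=W$ and $z_{1,2}=1\mp i\rho$ we find $\omega=i$ and $\lambda=1/c=\sqrt{1+\rho^2}$. Then (\ref{oneline}) is the GSOR iteration (\ref{gsor}) with $\alpha=\alpha^*$, started at its second update.

\section{Optimality of the method}

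A \emph{real $k$-step method} is given $Z$, $b$ and $B$. In step $s=1,\dots,k$ it chooses $f_s\in\R^n$ and receives
\[
x_s=B^{-1}f_s,\qquad P_1x_s,\ \dots,\ P_Jx_s .
\]
It then returns a vector $\tilde u\in\C^n$. Each $f_s$, and $\tilde u$, may be any measurable function of the data received so far and of a random seed.

A complex solve counts as two steps. Products with linear combinations of the $x_s$ are free, while the products with any other real vector cost one step. The model thus contains splitting iterations, Krylov methods for (\ref{sys}) or for its real equivalent forms, and inner--outer combinations of these, provided that $B$ is their preconditioner. It contains (\ref{rsor}) with $u^{(0)}=0$. Let
\[
\varepsilon_k(Z)=\inf\,\sup\ \frac{(\mathbb E\,\|u-\tilde u\|_B^2)^{1/2}}{\|u\|_B},
\]
where the infimum is over real $k$-step methods, the supremum is over all $n$, all matrices (\ref{class}) and all $b\ne0$ in $\C^n$, and the expectation is over the seed.

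\begin{theorem}\label{main}
Let $Z$ be a finite set with at least two points and $0\notin\conv Z$. Let $g_*$ be given by (\ref{kappa}), and let $(\lambda,c)$ be an optimal pair from Theorem \ref{t2}. Then for all $k\ge2$
\[
\frac{g_*^{(k+3)/2}}{\sqrt2\,|\lambda|}\ \le\ \varepsilon_k(Z)\ \le\ 4|\lambda|^2g_*^{(k-1)/2}.
\]
In particular $\varepsilon_k(Z)^{2/k}\to g_*$. The lower bound holds already for $B=I$ and $n=4J^2(k+4)^2(k+2)$.
\end{theorem}

The upper bound follows from Theorems \ref{t1} and \ref{t2}. For the lower bound we construct a system that contains two real systems of condition number $\kappa$. A determinant will measure the progress on both together, and one real step will raise its degree by at most one.

Choose probability vectors $(a_j)$ and $(h_j)$ such that $p=\sum a_jz_j$ and $q=\sum h_j/z_j$ attain the minimum in (\ref{kappa}). Multiplying $Z$ by a constant only rescales the solution, so we assume $p=1$ and $q=1/\kappa$. Let $\eta\in\R^J$ be the unit vector with entries $\eta_j=\sqrt{h_j}$, and let $\pi_j$ be the $j$th column of $I-\eta\eta^T$. Then
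\[
\eta^T\pi_j=0,\qquad \sum_j\eta_j\pi_j=0,\qquad \sum_j\pi_j\pi_j^T=I-\eta\eta^T .
\]
For $0\le t\le1$ define the real $J\times J$ matrices
\[
P_j(t)=a_j(1-t)\,\eta\eta^T+(\sqrt t\,\eta_j\eta+\pi_j)(\sqrt t\,\eta_j\eta+\pi_j)^T .
\]
They are positive semidefinite and their sum is $I$. If $f$ is a row vector and $F$ is a matrix with rows $F_1,\dots,F_J$ and $\eta^TF=0$, then direct multiplication gives
\begin{equation}\label{act}
P_j(t)\,(\eta f+\sqrt t\,F)=\eta\,\bigl[a_jf+t(\eta_jy_j-a_jf)\bigr]+\sqrt t\,\pi_jy_j,\qquad y_j=\eta_jf+F_j .
\end{equation}

\begin{lemma}\label{l3}
Let $\phi\in\C^J$ have entries $\phi_j=\eta_j(\kappa/z_j-1)$, and let $\sigma(t)=1+(\kappa-1)t$. Then $\eta^T\phi=0$ and, for $0\le t\le1$,
\[
\sum_jz_jP_j(t)\,(\eta+\sqrt t\,\phi)=\sigma(t)\,\eta,\qquad \|\eta+\sqrt t\,\phi\|_2\le|\lambda| .
\]
\end{lemma}

\begin{proof}
We have $\eta^T\phi=\kappa q-1=0$. In (\ref{act}) take $f=1$ and $F=\phi$, so that $z_jy_j=\kappa\eta_j$. Multiplying by $z_j$ and summing gives the identity. Next,
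\[
\|\eta+\sqrt t\,\phi\|_2^2\le\|\eta+\phi\|_2^2=\frac{\sum_jh_j|z_j|^{-2}}{|\sum_jh_j/z_j|^2}.
\]
This quotient is unchanged when the $z_j$ are replaced by the proportional numbers $\zeta_j\in D_\lambda$. Put $q'=\sum h_j/\zeta_j$. From $\re(\lambda\zeta_j)\ge1$ we get $|\zeta_j|^{-2}\le\re(\lambda/\bar\zeta_j)$, so the numerator is at most $|\lambda||q'|$. From $\re(\lambda/\zeta_j)\ge1$ we get $|q'|\ge1/|\lambda|$. The quotient is therefore at most $|\lambda|^2$.
\end{proof}

Let $m=k+3$, and let $t_l=(1-\cos(l\pi/m))/2$ for $l=0,\dots,m$. Denote by $\chi_l$ the Lagrange basis polynomials for these nodes, and by $t_*=-1/(\kappa-1)$ the zero of $\sigma$. The sign of $\chi_l(t_*)$ is $(-1)^l$. Interpolation of $C_m(1-2t)$, where $C_m$ is the Chebyshev polynomial, thus gives
\[
\sum_l|\chi_l(t_*)|=C_m\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)=\frac{g_*^m+g_*^{-m}}2\le g_*^{-m}.
\]
Let $(\mu_l)$ be the probability vector proportional to $(|\chi_l(t_*)|)$. Then
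\begin{equation}\label{cheb}
\sum_l\mu_l|\Delta(t_l)|\ge g_*^m\,|\Delta(t_*)|\qquad\text{for every polynomial $\Delta$ of degree at most $m$.}
\end{equation}
Put $d=J(m+1)$ and $\widehat P_j=\operatorname{diag}(P_j(t_0),\dots,P_j(t_m))\in\R^{d\times d}$. Let $\beta\in\R^d$ have the blocks $\beta_l\eta$, where $\beta_l=\sqrt{\mu_l}\,\sigma(t_l)$. By Lemma \ref{l3}, the solution $Y_*\in\C^{d\times2}$ of
\[
\sum_jz_j\widehat P_j\,Y_*=\beta\,(1,i)
\]
has the blocks $\sqrt{\mu_l}\,(\eta+\sqrt{t_l}\,\phi)(1,i)$, and its Frobenius norm satisfies $\|Y_*\|_F^2\le2|\lambda|^2$.

\begin{lemma}\label{l4}
Let $Y_1,\dots,Y_{k+2}\in\R^{d\times2}$. Suppose that each $Y_s$ is a real linear combination of $\beta(1,0)$, $\beta(0,1)$ and the matrices $Y_r$ and $\widehat P_jY_r$ with $r<s$ and $1\le j\le J$. Then
\[
\|Y_*-Y_{k+1}-iY_{k+2}\|_F^2\ge2g_*^{k+3}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a linear space of $1\times2$ rows of real polynomials in $t$. Denote by $\mathcal V(\mathcal N)$ the space of $d\times2$ matrices with blocks
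\[
\beta_l\bigl(\eta f(t_l)+\sqrt{t_l}\,F(t_l)\bigr),\qquad l=0,\dots,m,
\]
where $f$ and all rows of $F$ belong to $\mathcal N$, and $\eta^TF=0$. We call $f$ the leading row of this representation.

By (\ref{act}), any one linear combination of elements of $\mathcal V(\mathcal N)$ and of their images under the $\widehat P_j$ has a representation with leading row $f+t\nu$, where $f,\nu\in\mathcal N$, and with the rows of $F$ still in $\mathcal N$. So it belongs to $\mathcal V(\mathcal N+\R\,t\nu)$.

Let $\mathcal N_0$ be the space of constant rows. Then $\beta(1,0)$, $\beta(0,1)$ and $Y_1$ lie in $\mathcal V(\mathcal N_0)$. By induction we obtain
\[
\mathcal N_s=\mathcal N_{s-1}+\R\,t\nu_s,\qquad \nu_s\in\mathcal N_{s-1},\qquad Y_{s+1}\in\mathcal V(\mathcal N_s).
\]
We claim that the determinant of any two rows from $\mathcal N_s$ has degree at most $s$. This is clear for $s=0$. For $f,f'\in\mathcal N_{s-1}$ and $\theta,\theta'\in\R$,
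\[
\det(f+\theta t\nu_s,\,f'+\theta't\nu_s)=\det(f,f')+t\bigl(\theta\det(\nu_s,f')+\theta'\det(f,\nu_s)\bigr),
\]
because $\det(\nu_s,\nu_s)=0$. This proves the claim by induction.

Let $f,f'\in\mathcal N_{k+1}$ be the leading rows of $Y_{k+1}$ and $Y_{k+2}$, and put
\[
r_1=(1,0)-\sigma f,\qquad r_2=(0,1)-\sigma f',\qquad \Delta=\det(r_1,r_2).
\]
Since $\sigma$ has degree one, the claim gives $\deg\Delta\le k+3=m$. Also $\Delta(t_*)=1$. Multiplying the $l$th block of $Y_*-Y_{k+1}-iY_{k+2}$ from the left by the unit vector $\eta^T$ yields $\sqrt{\mu_l}\,(r_1(t_l)+ir_2(t_l))$. The rows $r_1$ and $r_2$ are real. Hadamard's inequality and (\ref{cheb}) now give
\[
\|Y_*-Y_{k+1}-iY_{k+2}\|_F^2\ge\sum_l\mu_l\bigl(\|r_1(t_l)\|_2^2+\|r_2(t_l)\|_2^2\bigr)\ge2\sum_l\mu_l|\Delta(t_l)|\ge2g_*^m . \qedhere
\]
\end{proof}

It remains to treat methods that leave the span of the vectors they have seen.

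\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $N=4d(k+2)$ and $n=dN$. The matrices $\widehat P_j$ act on $\R^{d\times N}$ by left multiplication. Let $E=(I_2\ \ 0)\in\R^{2\times N}$, and let $U:\R^n\to\R^{d\times N}$ be a uniformly distributed linear isometry, independent of the seed and extended complex linearly. We run the method on
\[
P_j=U^{-1}\widehat P_jU,\qquad B=I,\qquad b=U^{-1}\bigl(\beta(1,i)E\bigr).
\]
Then $Uu=Y_*E$, and $\|u\|_2^2\le2|\lambda|^2$ for every $U$. Put $x_{k+1}=\re\tilde u$ and $x_{k+2}=\im\tilde u$. Let $\mathcal S_s$ be the real span of $\re b$, $\im b$ and all $x_r$ and $P_jx_r$ with $r\le s$.

We generate $U$ gradually. Before $x_s$ is processed, $U$ has been exposed on $\mathcal S_{s-1}$. Given this restriction, the seed and the data received, $U$ is a uniform isometry from $\mathcal S_{s-1}^\perp$ onto $(U\mathcal S_{s-1})^\perp$. This holds for $s=1$. By invariance of the Haar measure, conditional uniformity on the complement persists whenever we expose the image or the preimage of a vector that is already determined.

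The vector $x_s$ is determined at this stage. The image of its component in $\mathcal S_{s-1}^\perp$ can therefore be generated as a multiple of the projection onto $(U\mathcal S_{s-1})^\perp$ of a fresh standard Gaussian matrix $G_s\in\R^{d\times N}$. We then expose the preimages of the $\widehat P_jUx_s$, using other independent randomness. In this way we obtain independent Gaussian matrices $G_1,\dots,G_{k+2}$ with
\begin{equation}\label{lazy}
Ux_s\in U\mathcal S_{s-1}+\R\,G_s,\qquad s=1,\dots,k+2 .
\end{equation}

Let $\Pi\in\R^{N\times N}$ be the orthogonal projector onto the orthogonal complement of all rows of all $G_s$. Right multiplication by $\Pi$ annihilates each $G_s$ and commutes with the action of the $\widehat P_j$. By (\ref{lazy}) and induction, $(Ux_s)\Pi=Y_sE\Pi$ for a sequence $Y_s$ that satisfies the hypothesis of Lemma \ref{l4}. That lemma holds for every such sequence, so almost surely
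\[
\|u-\tilde u\|_2^2\ge\|(Y_*-Y_{k+1}-iY_{k+2})E\Pi\|_F^2\ge2g_*^{k+3}\,\lambda_{\min}(E\Pi E^T).
\]
Here $\lambda_{\min}(E\Pi E^T)\ge1-\operatorname{tr}\bigl(E(I-\Pi)E^T\bigr)$. The projector $I-\Pi$ has rank at most $d(k+2)$ and an orthogonally invariant distribution. The trace thus has expectation at most $2d(k+2)/N=1/2$. It follows that $\mathbb E\|u-\tilde u\|_2^2\ge g_*^{k+3}$, the expectation being over $U$ and the seed. For some fixed $U$ the same bound holds for the expectation over the seed alone. Division by $\|u\|_2^2\le2|\lambda|^2$ completes the proof.
\end{proof}

\begin{corollary}
Let $\rho>0$. On the class of all systems (\ref{sys}) with $W\succ0$ and $-\rho W\preceq T\preceq\rho W$, no real method with $B=W$ has a worst-case convergence factor per two steps smaller than the GSOR factor in (\ref{gsoropt}).
\end{corollary}

\begin{proof}
By (a) this is the class (\ref{class}) with $Z=\{1\pm i\rho\}$, and Corollary \ref{c2} gives $\kappa=1+\rho^2$.
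\end{proof}

\section{Examples}

This section evaluates $\kappa$ in three cases. The numbers below come from the formulas, and no timings or floating point experiments are reported.

\begin{example}[Exact solves with $W$ and semidefinite $T$]
Let $B=W$ and $0\preceq T\preceq\rho W$ with $\rho>0$, as in all four test problems of \cite{GSOR}. Then $Z=\{1,1+i\rho\}$. In Corollary \ref{c3} we have $\re\lambda=(1+|r|^2)/(2\re r)$ with $r^2=1+i\rho$, and hence
\[
\kappa=\frac{1+\sqrt{1+\rho^2}}2=\frac1{\alpha^*},\qquad g_*=\frac{1-\sqrt{\alpha^*}}{1+\sqrt{\alpha^*}}.
\]
The iteration (\ref{oneline}) uses the same factorization as GSOR. For large $\rho$ its asymptotic number of solves per digit is of order $\sqrt\rho$, against $\rho$ for GSOR. Table \ref{tab} uses the values of $\alpha^*$ reported in \cite{GSOR} for the $512\times512$ grid.
\end{example}

\begin{table}[ht]
\centering
\caption{Convergence factors per two real solves with $W$.}\label{tab}
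\medskip
\begin{tabular}{lcccc}\hline
Test problem of \cite{GSOR} & 1 & 2 & 3 & 4\\ \hline
$\alpha^*$ & 0.412 & 0.457 & 0.105 & 0.862\\
GSOR, $1-\alpha^*$ & 0.588 & 0.543 & 0.895 & 0.138\\
Rotating SOR, $g_*$ & 0.218 & 0.193 & 0.511 & 0.037\\ \hline
\end{tabular}
\end{table}

\begin{example}[An inexact preconditioner]
Let $L>1$, and let $B\succ0$ be any real preconditioner with
\[
W\succeq B,\qquad T\succeq0,\qquad W+T\preceq LB .
\]
This is exactly the class (\ref{class}) with $z_1=1$, $z_2=L$, $z_3=1+i(L-1)$ and
\[
P_1=\frac{LB-W-T}{L-1},\qquad P_2=\frac{W-B}{L-1},\qquad P_3=\frac{T}{L-1}.
\]
Put $s=\max(L-2,0)$, $\lambda=\sqrt{L+is}$ and $c=1/\lambda$. The pair is admissible, because $\re z_j\ge1$ and $\re(\lambda^2/z_j)\ge1$ for $j=1,2,3$.

If $L\le2$, then $p=1$ and $q=1/L$ show that the pair is optimal. If $L>2$, then $\re(\lambda^2/z_j)=1$ for $j=2,3$, and $\vartheta=\arg\lambda$ lies between $0$ and $\arg z_3$. Take $p\in[z_1,z_3]$ with argument $\vartheta$ and $q\in[1/z_2,1/z_3]$ with argument $-\vartheta$. Then $|p|=1/\cos\vartheta$ and $|q|=1/(|\lambda|^2\cos\vartheta)$, so $1/(pq)=(\re\lambda)^2$. In both cases
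\[
\kappa=\frac{L+\sqrt{L^2+s^2}}2<\frac{1+\sqrt2}2\,L .
\]
For $T=0$ the same inequalities give $\kappa=L$. The imaginary part therefore does not change the optimal factor when $L\le2$, and it always raises $\sqrt\kappa$ by less than ten percent. No inner iteration is needed.
\end{example}

\begin{example}[Four inequalities]\label{ex3}
Let $L>1$ and $\rho>0$, and assume only that
\begin{equation}\label{trap}
B\preceq W\preceq LB,\qquad -\rho W\preceq T\preceq\rho W .
\end{equation}
A step now returns the products with $W$ and $T$. This class is not one of the classes (\ref{class}), and our results give only bounds for it.

It contains the class with $Z=\{1,L(1+i\rho),L(1-i\rho)\}$. By Theorem \ref{main} and Corollary \ref{c2}, no method has a factor smaller than the one that belongs to $\kappa=L(1+\rho^2)$.

For an upper bound choose $t>\rho$ and put $M=L+(L-1)\rho(1+t^2)/(t-\rho)$. The four matrices
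\[
L(W-B),\qquad M(LB-W),\qquad \frac{M-L}{2\rho}(\rho W\pm T)
\]
are positive semidefinite and add up to $L(M-1)B$. With the coefficients $M$, $1$ and $M/(1\mp it)$ they combine to $\frac{M(L-1)t}{t-\rho}A$. By Corollary \ref{c2}, the rotating SOR method applies with $\kappa=\max(M,1+t^2)$. For $t=\rho+\sqrt{1+\rho^2}$ we have $M=1+(L-1)t^2$ and $1+t^2\le4(1+\rho^2)$. The best factor for (\ref{trap}) thus corresponds to a value of $\kappa$ between $L(1+\rho^2)$ and $4L(1+\rho^2)$.
\end{example}

\section{Conclusion}

For the systems (\ref{class}) with a fixed real matrix $B$, the best worst-case convergence factor per two real steps is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, with $\kappa$ given by (\ref{kappa}). The rotating SOR method attains it with short recurrences, and neither adaptivity nor randomization improves it in the model of Section 3. The Chebyshev factor for real systems and the GSOR factor of \cite{GSOR} are two instances of this formula. The analysis assumes exact arithmetic and known coefficients $z_j$. The exact optimal factor under the four inequalities (\ref{trap}) remains open.

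\end{document}
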